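# Minimax calibration of diluted group tests: the roles of the error distribution and the group size

Claude

*Autonomous unpublished manuscript*

## SUMMARY

When specimens are pooled, the specificity and sensitivity of a test depend on the group size $\nu$, and are often inferred from $n$ individual readings made with additive error. Although this involves deconvolution, root-$n$ rates are known for fixed $\nu$, smooth biomarker densities and two regular families of errors. We ask which error distributions and group sizes permit such rates when the biomarker distributions are unrestricted. For a known error density with finite moments of all orders and a rapidly decreasing characteristic function, we express the minimax rate, up to a factor $n^{o(1)}$, as an explicit integral. The answer depends on the arithmetic of $\nu$. For one log-concave mixture of three normal densities, the exponent is $1/2$ when $\nu$ is odd and $1/4$ when $\nu$ is even, and every multiplicatively closed set of group sizes is the root-$n$ set of some error distribution. In the two regular families, the minimax mean squared error for specificity is of order $\min(1,\nu/n)$, uniformly in $\nu$. Finally, for every error density, we find within absolute constants the minimax risk when the distribution of the readings may be misspecified by $n^{-1/2}$ in Kolmogorov distance. An estimator with no bandwidth attains it.

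*Some key words:* Biomarker; deconvolution; dilution; minimax rate; minimum distance; self-decomposability; sensitivity; specificity.

## 1. INTRODUCTION

In a group testing study, specimens of blood, milk or water are mixed, and the mixture is declared positive if a biomarker reading exceeds a cutoff. Negative specimens dilute positive ones, so the error rates of the test depend on the size and composition of the group (Wein and Zenios, 1996). Estimators of prevalence need these error rates. Finding them by testing groups of each size requires a dedicated validation study (Haber et al., 2021), and it is attractive to deduce them instead from readings on single specimens of known status. We call this calibration.

McMahan et al. (2013) suggested parametric calibration, and also a deconvolution procedure. Other treatments of dilution include those of Wang et al. (2015), Warasi et al. (2017) and Yang and Hong (2026). The closest work to ours, and the only one we know to give nonparametric rates of calibration, is that of Delaigle and Hall (2015). They obtained root-$n$ rates, even for normal errors, in contrast to the slow rates for deconvolving a distribution function (Hall and Lahiri, 2008; Dattner et al., 2011). They assumed a fixed group size, smooth biomarker densities, finite variances, and a zero-free error characteristic function $\phi_U$ with regular polynomial or exponential decay.

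These conditions leave open whether the fast rate is a general benefit of pooling. We show that it is not. When the biomarker distributions are unrestricted, the rate is governed by the comparison of $\phi_U(\nu s)$ with $\phi_U(s)$, where $\nu$ is the group size. Theorem 1 gives the minimax exponent for all smooth, light-tailed errors. Theorem 2 removes the assumptions that Delaigle and Hall made on the biomarker, and gives the optimal dependence on $\nu$ for a class of errors containing theirs. Theorem 3 treats every error density under slight misspecification, and yields a necessary and sufficient condition for the root-$n$ rate in that setting. Theorem 4 identifies the sets of group sizes on which this condition can hold.

For linear functionals, minimax risks are characterised by a modulus of continuity and its dual (Donoho and Liu, 1991; Polyanskiy and Wu, 2021), and we borrow that duality in Theorem 3. Those results do not apply directly, because our target is a polynomial of degree $\nu$ in the unknown distributions.

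## 2. CALIBRATION WHEN THE BIOMARKER DISTRIBUTIONS ARE ARBITRARY

### 2·1. *Model and data*

We use the model of McMahan et al. (2013) and Delaigle and Hall (2015). A biomarker has distribution $P_+$ in positive individuals and $P_-$ in negative ones. A group of size $\nu\ge2$, with $k_+=k$ positive and $k_-=\nu-k$ negative members, gives the reading $W=\nu^{-1}\sum_{i=1}^\nu B_i+U$. The biomarker values $B_i$ and the error $U$ are independent, and $U$ has known density $f_U$ and distribution function $F_U$. For a cutoff $t_0$, put $\theta=\theta(t_0)=\mathrm{pr}(W\le t_0)$. The specificity is $\theta$ when $k=0$, and the sensitivities are $1-\theta$ when $k\ge1$.

Write $F*\sigma(x)=\int F(x-y)\,\sigma(dy)$, and let $G(x)=F_U(x/\nu)$ be the distribution function of $\nu U$. Then

$$\theta(t_0)=G*P_+^{*k_+}*P_-^{*k_-}(\nu t_0). \tag{1}$$

We observe training samples $W_i^\pm=B_i^\pm+U_i^\pm$ $(i=1,\ldots,n_\pm)$, where $B_i^\pm\sim P_\pm$, $U_i^\pm\sim f_U$, and all variables are independent. Below, $\sum_\pm$ denotes a sum over the two signs, and $a\asymp b$ means that $a/b$ is bounded away from zero and infinity.

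### 2·2. *Minimax risks*

Define
$$R=\inf_{\check\theta}\ \sup_{P_+,P_-}\{E(\check\theta-\theta)^2\}^{1/2},$$
where the infimum is over all estimators and the supremum is over all distributions on the real line. Define $R^*\ge R$ in the same way, but let the training samples be drawn from any distribution functions within $n_\pm^{-1/2}$ of $F_U*P_\pm$ in the supremum norm. This allows a few gross errors, for example. When $n_+=n_-=n$ we write $R_n$ and $R_n^*$. Translating $P_+$, $P_-$ and $t_0$ together shows that neither risk depends on $t_0$.

*Remark* 1. Our upper bounds hold for any smaller class of biomarker distributions. The lower bounds need not, since some of them use widely dispersed distributions.

## 3. ESTIMATORS OF SPECIFICITY AND SENSITIVITY

### 3·1. *Fourier estimator*

Suppose that $n_\pm\ge k_\pm$. Call a set of $k_+$ positive and $k_-$ negative training specimens an artificial group, and let $\widehat\phi(s)$ be the average of $\exp(is\sum_{j\in\mathcal I}W_j)$ over all artificial groups $\mathcal I$. Put
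$$\tau=\sum_\pm k_\pm^2/n_\pm,\qquad v(s)=|\phi_U(s)|^{-2}-1,\qquad A=\{s>0:\tau v(s)\le1\},$$
with $v=\infty$ at zeros of $\phi_U$, and define

$$\widetilde\theta=\frac12-\frac1\pi\int_A \mathrm{Im}\Big\{e^{-i\nu st_0}\,\frac{\phi_U(\nu s)\,\widehat\phi(s)}{\phi_U^\nu(s)}\Big\}\frac{ds}{s}. \tag{2}$$

This modifies the estimator of Delaigle and Hall (2015), replacing their kernel and bandwidth by the set $A$. Regularising wherever $\phi_U$ is small is a familiar device in deconvolution (Devroye, 1989; Hall and Meister, 2007).

### 3·2. *Minimum distance estimator*

Let $\widehat F_\pm$ be the empirical distribution functions of the training samples. Following Deely and Kruse (1968), choose probability measures $\widehat P_\pm$ such that

$$\|F_U*\widehat P_\pm-\widehat F_\pm\|_\infty\le\inf_P\|F_U*P-\widehat F_\pm\|_\infty+1/n_\pm . \tag{3}$$

Since $F_U$ is uniformly continuous, a measurable choice can be made among distributions with finitely many rational atoms and rational weights. Let $\widehat\theta(t_0)$ be (1) with $\widehat P_\pm$ in place of $P_\pm$. The same pair $\widehat P_\pm$ serves for every $\nu$, $k$ and $t_0$.

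## 4. THEORETICAL PROPERTIES OF ESTIMATORS

### 4·1. *The minimax rate for a fixed group size*

We make two assumptions, which allow $\phi_U$ to oscillate and to vanish:

(A1) $E|U|^p<\infty$ for every $p>0$;

(A2) $|\phi_U(s)|\le C(1+|s|)^{-b}$, where $b>0$.

The rate is described by

$$I_n=\int_0^\infty\frac{|\phi_U(\nu s)|}{1+n^{1/2}|\phi_U(s)|}\,\frac{ds}{1+s}. \tag{4}$$

Proofs of the theorems are in the Appendix.

**THEOREM 1.** *Assume* (A1) *and* (A2)*, and fix $\nu$, $k$ and $\epsilon>0$. There are constants $c,C>0$ such that, for $n_+=n_-=n\ge\nu$,*
$$c\,n^{-\epsilon}I_n^{1+1/b}\le R_n\le\sup_{P_+,P_-}\{E(\widetilde\theta-\theta)^2\}^{1/2}\le CI_n .$$

A neighbourhood of the origin contributes at least $cn^{-1/2}$ to $I_n$, so that $I_n^{1/b}\ge cn^{-1/(2b)}$. This gives the following.

**COROLLARY 1.** *Under* (A1) *and* (A2)*, $R_n$ decreases at some polynomial rate if and only if $I_n$ does. If* (A1) *holds and* (A2) *holds for every $b$, then $R_n=n^{o(1)}I_n$.*

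The last case includes every error that has an independent normal component and finite moments of all orders. Formula (4) explains why calibration can be easier than deconvolution. A frequency $s$ that is lost in the training data does harm only if the pooled reading retains the frequency $\nu s$.

### 4·2. *Dependence on the group size*

For errors whose characteristic functions decay regularly, we obtain the rate up to constants that do not depend on $\nu$. We assume the following:

(B1) $\phi_U$ has no zeros, and $|\phi_U(us)|\le Cu^{-b}|\phi_U(s)|$ for all $u\ge2$ and $s\ge s_1$, where $b,s_1>0$;

(B2) $\mathrm{pr}(|U|>x)\le Cx^{-\gamma}$ for all $x>0$, where $0<\gamma\le1$ and $\gamma<2b$.

Put
$$\Lambda_0=\sum_\pm k_\pm/n_\pm,\qquad \Lambda=\Lambda_0+\nu^{-\gamma}\sum_\pm k_\pm^2/n_\pm .$$

**THEOREM 2.** *The following hold for all $\nu$, $k$, $n_+$ and $n_-$, with positive constants that do not depend on these four integers.*

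(i) *For every $f_U$, $R^2\ge c\min(1,\Lambda_0)$.*

(ii) *Under* (B1) *and* (B2)*, $R^2\le C\min(1,\Lambda)$. If $n_\pm\ge k_\pm$, then $E(\widetilde\theta-\theta)^2\le C\Lambda$ for all $P_\pm$.*

(iii) *If $f_U(x)\asymp(1+|x|)^{-1-\gamma}$ with $0<\gamma\le1$, then $R^2\ge c\min(1,\Lambda)$.*

When (B1) and (B2) hold with $\gamma=1$ we have $\Lambda\le2\Lambda_0$, and hence

$$R^2\asymp\min\Big(1,\ \frac{k}{n_+}+\frac{\nu-k}{n_-}\Big). \tag{5}$$

The proof shows that this is also the rate when there is no measurement error.

*Remark* 2. All errors in Theorems 1 and 2 of Delaigle and Hall (2015) are covered by (5). They have finite variance, which gives (B2) with $\gamma=1$. The polynomial decay condition of that paper gives (B1) with $b\ge1$, and its exponential decay condition gives (B1) with any $b$. No condition on the biomarker, or on derivatives of $\phi_U$, is needed.

### 4·3. *Properties of the minimum distance estimator*

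Here $f_U$ is an arbitrary density. Let $\|\mu\|$ denote the total variation norm of a finite signed measure $\mu$, and define
$$K(\epsilon)=\inf_\mu\big\{\|G-F_U*\mu\|_\infty+\epsilon\|\mu\|\big\}.$$
This measures how well the distribution of $\nu U$ can be obtained from that of $U$ by convolution. Put $d=\sum_\pm k_\pm n_\pm^{-1/2}$ and $\Delta_\pm=\|\widehat F_\pm-F_U*P_\pm\|_\infty$.

**THEOREM 3.** *For every $f_U$, $\nu$, $k$, $n_\pm$ and $P_\pm$, and for all values of the data,*

$$\sup_t|\widehat\theta(t)-\theta(t)|\le2K(D),\qquad D=\sum_\pm k_\pm\{\Delta_\pm+1/(2n_\pm)\}. \tag{6}$$

*Moreover $K(d)/6\le R^*\le7K(d)$, and $\widehat\theta$ achieves the upper bound.*

**COROLLARY 2.** *Fix $\nu$ and $k$. Then $R_n^*=O(n^{-1/2})$ if and only if, for some finite signed measure $\mu$,*

$$\phi_U(\nu s)=\phi_U(s)\int e^{isx}\mu(dx)\quad\text{for all }s. \tag{7}$$

If $\mu$ is a probability measure, (7) says that $\nu U$ is distributed as $U$ plus an independent variable. The self-decomposable distributions have this property for every $\nu$. They include the normal, Laplace, logistic, Student, gamma, lognormal and stable distributions (Steutel and van Harn, 2004). In that case $K(\epsilon)\le\epsilon$. Combining (6) with the inequality $\mathrm{pr}(\Delta_\pm>x)\le2\exp(-2n_\pm x^2)$ of Massart (1990), we find that in the model of Section 2·1, with probability at least $1-\alpha$,

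$$|\widehat\theta(t)-\theta(t)|\le\sum_\pm k_\pm\big[\{2\log(4/\alpha)/n_\pm\}^{1/2}+1/n_\pm\big] \tag{8}$$

simultaneously for all $t$, $\nu$ and $k$. The cutoff and the group size may therefore be chosen from the data. Ignatiadis and Wager (2022) make a related use of Massart's inequality in empirical Bayes problems.

*Remark* 3. If $F_U$ is unknown, it can be replaced in (1) and (3) by the empirical distribution function $\widehat F_U$ of readings on blanks. Put $\Delta_U=\|\widehat F_U-F_U\|_\infty$. By the triangle inequality, (6) remains true if we replace $\Delta_\pm$ by $\Delta_\pm+\Delta_U$ and add $\Delta_U$ to the bound.

*Remark* 4. Condition (7) is sufficient for $R_n=O(n^{-1/2})$, but we prove its necessity only for $R_n^*$. Without misspecification, our general criterion is Corollary 1, which leaves a factor $n^{o(1)}$.

### 4·4. *The set of favourable group sizes*

One might expect that, if groups of some size can be calibrated at the root-$n$ rate, then so can all smaller groups, or else all larger ones. Neither is true.

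**THEOREM 4.** (i) *For every $f_U$, the set of integers $\nu\ge2$ satisfying* (7) *is closed under multiplication.*

(ii) *Let $S\subseteq\{2,3,\ldots\}$ be closed under multiplication, possibly empty, and let $a_n>0$ converge to zero. There is a symmetric density $f_U$ with $\phi_U>0$, satisfying* (A1)*, and* (A2) *for every $b$, such that for every $k$,*
$$R_n\le R_n^*\le7\nu n^{-1/2}\quad(\nu\in S),\qquad \limsup_{n\to\infty}R_n/a_n=\infty\quad(\nu\notin S).$$

The biomarker densities used for the lower bound satisfy the smoothness and moment conditions of Delaigle and Hall (2015) with common constants. Their conditions on the decay of $\phi_U$ therefore cannot simply be omitted. Semigroups of the kind in (i), with $\mu$ a probability measure, go back to Urbanik (1972); see Bunge (1997) for distributions that are decomposable over a given semigroup. The main content of (ii) is the statistical lower bound outside $S$.

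## 5. EXAMPLES

### 5·1. *Normal mixtures*

Let $U=\sigma Z+e_1+\cdots+e_r$, where $r\ge2$, $Z$ is standard normal, each $e_j$ equals $\pm1$ with probability $1/2$, and all are independent. Then $\phi_U(s)=e^{-\sigma^2s^2/2}\cos^r s$. The density is log-concave if $\sigma\ge r$, because $(\log f_U)''(x)=-\sigma^{-2}+\sigma^{-4}\mathrm{var}(\sum e_j\mid U=x)$.

If $\nu$ is odd, then $\cos(\nu s)/\cos s$ is a trigonometric polynomial. Hence (7) holds, and $R_n\asymp n^{-1/2}$.

If $\nu$ is even, the integrand in (4) is bounded away from zero on $|s-\pi/2|\le n^{-1/(2r)}$ for large $n$. On $[j\pi,(j+1)\pi]$ we have $|\cos s|\ge(2/\pi)|s-(j+1/2)\pi|$, so this interval contributes at most
$$Cn^{-1/(2r)}\exp\big[\sigma^2\pi^2\{(j+1)^2/r-\nu^2j^2\}/2\big],$$
which is summable in $j$. Thus $I_n\asymp n^{-1/(2r)}$, and $R_n=n^{-1/(2r)+o(1)}$. For $r=2$ the error is a mixture of three normal variables, and the exponent alternates between $1/4$ and $1/2$ as $\nu$ increases.

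### 5·2. *Uniform and stable errors*

If $U$ is uniform on an interval, then $\nu U$ is distributed as $U$ plus an independent variable uniform on $\nu$ equally spaced points. Therefore (8) holds, although $\phi_U$ has infinitely many zeros.

If $\phi_U(s)=\exp(-|s|^\gamma)$ with $0<\gamma\le1$, all parts of Theorem 2 apply, and the specificity has $R^2\asymp\min(1,\nu^{2-\gamma}/n_-)$. Uniform consistency requires $n_-/\nu\to\infty$ for Cauchy errors, just as for normal errors, but $n_-/\nu^{2-\gamma}\to\infty$ for the heavier stable tails.

## APPENDIX

### A·1. *Preliminaries*

We take $t_0=0$, write $\|X\|_p=(E|X|^p)^{1/p}$, and let $c$ and $C$ denote positive constants that may change from line to line. A continuous distribution function $F$ with characteristic function $\phi$ satisfies (Gil-Pelaez, 1951)

$$F(0)=\frac12-\frac1\pi\int_0^\infty\mathrm{Im}\{\phi(s)\}\frac{ds}s. \tag{9}$$

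We use Le Cam's two-point bound: if two models have targets $\theta_0$ and $\theta_1$, and the distributions of their data are within total variation distance $1/2$, then $R\ge|\theta_1-\theta_0|/4$. The condition holds if the models differ only in $P_+$ and the $\chi^2$ divergence for one reading is at most $1/(2n_+)$, since the distance is then at most $(e^{1/2}-1)^{1/2}/2$. The two signs play symmetric roles, so in lower bounds that perturb one distribution we take it to be $P_+$, with $k\ge1$.

Let $\kappa$ be an even, infinitely differentiable characteristic function, positive on $(-1,1)$ and zero elsewhere. The normalised autocorrelation of a smooth bump on $(-1/2,1/2)$ is one such function. Its density $g$ decreases faster than any power.

The first lemma embeds a linear problem in ours.

**LEMMA 1.** *Given distributions $P$ and $Q$, let $P_-=\delta_0$ and*
$$P_+=(1-k^{-1})\,\delta_{-M}+k^{-1}P*\delta_{(k-1)M},$$
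*and define $Q_+$ from $Q$ in the same way. As $M\to\infty$, the difference between the two values of $\theta$ converges to $(1-k^{-1})^{k-1}G*(P-Q)(0)$. Consequently, if $\chi^2(f_U*P,f_U*Q)\le1/(2n_+)$, then $R\ge|G*(P-Q)(0)|/(4e)$.*

*Proof.* If $j$ of the $k$ positive members come from the second component, the sum of the biomarkers is $(j-1)kM$ plus a sum of $j$ variables from $P$, or from $Q$. The terms with $j=0$ cancel, those with $j\ge2$ tend to zero, and $j=1$ has probability $(1-k^{-1})^{k-1}\ge1/e$. By joint convexity, mixing with a common component does not increase $\chi^2$, which gives the last assertion. ∎

### A·2. *A bound for the Fourier estimator*

**LEMMA 2.** *Assume* (A2)*, that $U$ has a finite moment of some positive order, and that $n_\pm\ge k_\pm$. For all $P_\pm$,*

$$\|\widetilde\theta-\theta\|_2\le\Lambda_0^{1/2}+\int_0^\infty|\phi_U(\nu s)|\,\min\{1,\tau v(s)\}^{1/2}\,\frac{ds}s. \tag{10}$$

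*Proof.* Let $B_{\mathcal I}$ be the sum of the unobserved biomarkers in an artificial group. Let $\theta^\circ$ and $\phi^\circ(s)$ be the averages over $\mathcal I$ of $G(-B_{\mathcal I})$ and $\exp(isB_{\mathcal I})$. Then $E\theta^\circ=\theta$. As in Hoeffding (1963), $\theta^\circ$ is an average, over permutations of the two samples, of means of $L=\min_{k_\pm>0}\lfloor n_\pm/k_\pm\rfloor$ independent variables in $[0,1]$. Hence $\mathrm{var}(\theta^\circ)\le1/(4L)\le\Lambda_0$.

Put $V=\widehat\phi/\phi_U^\nu-\phi^\circ$. By (9),

$$\widetilde\theta-\theta^\circ=-\frac1\pi\int_A\mathrm{Im}\{\phi_U(\nu s)V(s)\}\frac{ds}s+\frac1\pi\int_{(0,\infty)\setminus A}\mathrm{Im}\{\phi_U(\nu s)\phi^\circ(s)\}\frac{ds}s, \tag{11}$$

and our assumptions make both integrals absolutely convergent. The variables $\xi_j(s)=\exp(isU_j)/\phi_U(s)$ have mean 1 and variance $v(s)$. Expanding their products,

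$$V(s)=\sum_{\mathcal J\ne\emptyset}a_{\mathcal J}(s)\prod_{j\in\mathcal J}\{\xi_j(s)-1\}, \tag{12}$$

where $a_{\mathcal J}(s)$ is the average over $\mathcal I$ of $1(\mathcal J\subseteq\mathcal I)\exp(isB_{\mathcal I})$. Thus $|a_{\mathcal J}|\le p_{\mathcal J}=\prod_{j\in\mathcal J}p_j$, where $p_j=k_\pm/n_\pm$ according to the status of specimen $j$. Since $\sum_jp_j^2=\tau$,

$$\sum_{|\mathcal J|=r}p_{\mathcal J}^2\le\tau^r/r!. \tag{13}$$

Given the biomarkers, terms of (12) with different $\mathcal J$ are orthogonal, even at different values of $s$. Therefore $E|V(s)|^2\le e^{\tau v(s)}-1\le2\tau v(s)$ on $A$. Now apply Minkowski's inequality to (11), using $|\phi^\circ|\le1$. ∎

### A·3. *Proof of Theorem* 1

Let $H(s)\le1$ denote the integrand of (4), including the factor $1/(1+s)$. Choose $s_0\in(0,1]$ such that $|\phi_U|\ge1/2$ on $[0,\nu s_0]$. Then $\int_0^{s_0}H\asymp n^{-1/2}$.

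*Step* 1*: upper bound.* We have $\tau\le\nu^2/n$, and $v(s)\le Cs^2$ on $[0,s_0]$. Hence $\Lambda_0^{1/2}$ and the integral in (10) over $[0,s_0]$ are both $O(n^{-1/2})$. For $s\ge s_0$,
$$\min\{1,\tau v(s)\}^{1/2}\le2\nu/\{1+n^{1/2}|\phi_U(s)|\}.$$
Thus (10) is at most $CI_n$.

*Step* 2*: a lower bound from one band of frequencies.* Let $s\ge s_0$ and $0<h\le s_0/2$. Put
$$\Gamma=\sup_{|z-s|\le h}\{|\phi_U(z)|+h|\phi_U'(z)|\},$$
and suppose that

$$|\phi_U(\nu z)-\phi_U(\nu s)|\le|\phi_U(\nu s)|/2\qquad(|z-s|\le h). \tag{14}$$

We show that, with $c$ not depending on $s$, $h$ or $n$,

$$R_n\ge\frac{c\,h\,|\phi_U(\nu s)|}{s\,(1+n^{1/2}\Gamma)}. \tag{15}$$

Let $Q$ have the Cauchy density $q(y)=h/\{\pi(1+h^2y^2)\}$, and put $w(y)=h\,g(hy)\cos(sy-\alpha)$. For $z\ge0$ the Fourier transform of $w$ is $\phi_w(z)=e^{i\alpha}\kappa\{(z-s)/h\}/2$. In particular $\int w=0$. Also $|w|\le Cq$, so that $q+\lambda w$ is the density of a distribution $P$ whenever $0<\lambda\le1/C$.

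The inequality $q(x-u)\ge q(x)/\{2(1+u^2)\}$ gives $f_U*q\ge cq$. By Plancherel's identity,
$$\begin{aligned}\chi^2(f_U*P,f_U*Q)&\le C\lambda^2h^{-1}\int(1+h^2x^2)\{f_U*w(x)\}^2\,dx\\&\le C\lambda^2h^{-1}\int\big\{|\phi_w\phi_U|^2+h^2|(\phi_w\phi_U)'|^2\big\}\le C\lambda^2\Gamma^2 .\end{aligned}$$
Lemma 1 therefore applies with $\lambda=c/(1+n^{1/2}\Gamma)$. By (9),
$$G*(P-Q)(0)=-\frac{\lambda}{2\pi}\int\mathrm{Im}\{e^{i\alpha}\phi_U(\nu z)\}\,\kappa\Big(\frac{z-s}h\Big)\frac{dz}z .$$
Choose $\alpha$ so that $e^{i\alpha}\phi_U(\nu s)=i|\phi_U(\nu s)|$. By (14), the imaginary part is at least $|\phi_U(\nu s)|/2$ on the range of integration, where $z\le2s$. This proves (15).

*Step* 3*: choice of bands.* Fix an integer $p\ge1$, put $\ell=s_0n^{-1/p}$, and let $J\subset[s_0,\infty)$ be an interval of length $\ell$. Constants may now depend on $p$, but not on $J$. Let $\Pi_1$ and $\Pi_2$ be the Taylor polynomials of order $p$ of $\phi_U(z)$ and $\phi_U(\nu z)$ at an endpoint of $J$. By (A1), at all points within $\ell$ of $J$,

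$$|\phi_U(z)-\Pi_1(z)|+|\phi_U'(z)-\Pi_1'(z)|+|\phi_U(\nu z)-\Pi_2(z)|\le C/n. \tag{16}$$

Let $\mathcal Z$ be the set of complex zeros of those $\Pi_i$ that do not vanish identically; it has at most $2p$ elements. For $s\in J\setminus\mathcal Z$ put $\rho(s)=\min\{\ell,\mathrm{dist}(s,\mathcal Z)\}$ and $h=\rho(s)/(8p)$. Factorising $\Pi_i$ shows that, for $|z-s|\le h$,
$$|\Pi_i(z)-\Pi_i(s)|\le(e^{1/8}-1)|\Pi_i(s)|\le\frac{|\Pi_i(s)|}7,\qquad h|\Pi_i'(z)|\le\frac{ph\,|\Pi_i(z)|}{\rho(s)-h}\le\frac{|\Pi_i(z)|}7 .$$
With (16), this gives $\Gamma\le2|\phi_U(s)|+C/n$. It also gives (14) whenever $|\phi_U(\nu s)|\ge C_1/n$, for a sufficiently large constant $C_1$. For such $s$, (15) yields $H(s)\le CR_n/\rho(s)$. For the remaining $s$ we have $H(s)\le C_1/n$.

By Theorem 2(i), whose proof is independent of this one, $cn^{-1/2}\le R_n\le1/2$. Since $H\le1$,
$$\int_JH\le\frac{C}{n}+CR_n+C\sum_{\zeta\in\mathcal Z}\int_J\min\Big(1,\frac{R_n}{|s-\mathrm{Re}\,\zeta|}\Big)ds\le CR_n\log n .$$

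*Step* 4*: summation.* For $T\ge1$, cover $[s_0,T]$ by at most $2T/\ell$ such intervals, and use (A2) beyond $T$. This gives
$$I_n\le Cn^{-1/2}+CTn^{1/p}R_n\log n+CT^{-b}.$$
Taking $T=R_n^{-1/(1+b)}$, we obtain $I_n\le Cn^{1/p}(\log n)R_n^{b/(1+b)}$. Since $p$ is arbitrary, the lower bound follows. ∎

### A·4. *Proof of Theorem* 2

(i) Let $P_-=\delta_{-M}$ and $P_+=(1-p)\delta_{-M}+p\,\delta_{\nu M}$. As $M\to\infty$, $\theta\to(1-p)^k$. Compare $p_0=1/(4k)$ with $p_1=(1+u)p_0$, where $u^2=\min(1,k/n_+)$. The $\chi^2$ divergence for one reading is at most that between the two Bernoulli distributions, which is $p_0u^2/(1-p_0)\le1/(3n_+)$. Also
$$(1-p_0)^k-(1-p_1)^k\ge kp_0u(1-p_1)^{k-1}\ge u/8 .$$
Hence $R\ge u/32$. Use the sign for which $k_\pm/n_\pm$ is larger.

(ii) If $n_\pm<k_\pm$ for either sign, then $\Lambda>1$ and the constant estimator $1/2$ suffices. Otherwise we bound (11). Condition (B1) with $s=s_1$ implies (A2). If $U'$ is an independent copy of $U$, then by (B2),
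$$1-|\phi_U(s)|^2\le E\min\{2,s^2(U-U')^2\}\le Cs^\gamma .$$
As $\phi_U$ has no zeros, $v(s)\le Cs^\gamma$ on $[0,s_1]$. As in Lemma 2, the frequencies in $[0,s_1]$ contribute to $\|\widetilde\theta-\theta^\circ\|_2$ at most
$$C\tau^{1/2}\int_0^\infty(1+\nu s)^{-b}s^{\gamma/2-1}\,ds\le C\tau^{1/2}\nu^{-\gamma/2}.$$

Next let $s_2=\inf\{s\ge s_1:s\notin A\}$. By continuity $|\phi_U(s_2)|\le\tau^{1/2}$. By (B1), the frequencies $s\ge s_1$ outside $A$ contribute at most
$$C|\phi_U(s_2)|\int_{s_2}^\infty(\nu s/s_2)^{-b}\,\frac{ds}s\le C\tau^{1/2}\nu^{-b}.$$

There remains $A_1=A\cap[s_1,\infty)$. Since $U$ has a density, $v$ is bounded away from zero on $[s_1,\infty)$, so $A_1$ is empty unless $\tau\le C$. Condition on the biomarkers, and consider a term of (12) with $|\mathcal J|=r$. Centring in each $U_j$ $(j\in\mathcal J)$ is an orthogonal projection that maps $\prod\xi_j$ to $\prod(\xi_j-1)$. Hence
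$$\begin{aligned}&E\Big|\int_{A_1}\phi_U(\nu s)\,a_{\mathcal J}(s)\prod_{j\in\mathcal J}\{\xi_j(s)-1\}\frac{ds}s\Big|^2\\&\qquad\le p_{\mathcal J}^2\iint_{A_1^2}\frac{|\phi_U(\nu s)\phi_U(\nu s')|\,|\phi_U(s-s')|^r}{|\phi_U(s)\phi_U(s')|^r}\,\frac{ds\,ds'}{ss'}\\&\qquad\le Cp_{\mathcal J}^2\,\nu^{-2b}(1+\tau^{-1})^{r-1}\int_{s_1}^\infty\!\int_0^\infty\frac{(1+u)^{-b}}{s(s+u)}\,du\,ds ,\end{aligned}$$
where we used (B1) and the bound $|\phi_U|^{-2}\le1+\tau^{-1}$ on $A$. The last integral is finite, because $s+u\ge s^\beta u^{1-\beta}$ with $\beta=\min(b,1)/2$. By orthogonality and (13), the sum over $\mathcal J$ is at most $C\nu^{-2b}\tau e^{1+\tau}\le C\nu^{-2b}\tau$. Since $\gamma<2b$ and $\mathrm{var}(\theta^\circ)\le\Lambda_0$, these bounds prove (ii).

(iii) Let $P_-=\delta_0$, and compare $P_+=\delta_0$ with $P_+=(1-p)\delta_0+pQ$, where $Q$ is uniform on $[\nu,2\nu]$. We have $f_U*Q\le1/\nu$ everywhere, and $f_U*Q(x)\le Cf_U(x)$ for $|x|>4\nu$. The $\chi^2$ divergence is therefore at most $p^2\int(f_U*Q)^2/f_U\le Cp^2\nu^\gamma$. Take $p=\min\{1/k,\ c(n_+\nu^\gamma)^{-1/2}\}$. The targets differ by at least
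$$\{1-(1-p)^k\}\{F_U(0)-F_U(-1)\}\ge ckp .$$
Thus $R^2\ge c\min(1,k_\pm^2\nu^{-\gamma}/n_\pm)$ for each sign. Combine this with (i). ∎

### A·5. *Proofs of Theorem* 3 *and Corollary* 2

By (3), $\|F_U*(\widehat P_\pm-P_\pm)\|_\infty\le2\Delta_\pm+1/n_\pm$. Put
$$\sigma=\widehat P_+^{*k_+}*\widehat P_-^{*k_-}-P_+^{*k_+}*P_-^{*k_-}.$$
Then $\|\sigma\|\le2$, and replacing one factor at a time gives $\|F_U*\sigma\|_\infty\le2D$. For every $\mu$,
$$\|G*\sigma\|_\infty\le2\|G-F_U*\mu\|_\infty+2D\|\mu\|,$$
which proves (6). Under the misspecification allowed in $R^*$, Massart's inequality gives $\|\Delta_\pm\|_2\le2n_\pm^{-1/2}$, so $\|D\|_2\le5d/2$. Since $K(D)\le(1+D/d)K(d)$, the risk of $\widehat\theta$ is at most $7K(d)$.

For the lower bound, let $\Omega$ be the supremum of $|G*(P-Q)(0)|$ over distributions satisfying $\|F_U*(P-Q)\|_\infty\le d$. We may suppose that $k_+n_+^{-1/2}\ge d/2$. For such $P$ and $Q$, the construction in Lemma 1 gives $\|F_U*(P_+-Q_+)\|_\infty\le2n_+^{-1/2}$. The training distribution $F_U*(P_+ +Q_+)/2$ is then allowed under both models, and so $R^*\ge\Omega/(2e)$.

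It remains to show that $\Omega\ge K(d)$. A signed measure with total mass zero and norm at most 2 is a difference of two probability measures. Hence every finitely supported $\sigma$ with total mass zero satisfies
$$|G*\sigma(0)|\le\Omega\max\big(\|\sigma\|/2,\ \|F_U*\sigma\|_\infty/d\big).$$
The pairs $(\sigma,F_U*\sigma)$ form a subspace of $\ell^1(\mathbb R)\times C_0(\mathbb R)$. By the Hahn–Banach and Riesz theorems, there are a bounded function $u$ and a finite signed measure $\mu$ such that $2\|u\|_\infty+d\|\mu\|\le\Omega$ and, for all these $\sigma$,
$$G*\sigma(0)=\int u\,d\sigma+F_U*\mu*\sigma(0).$$
Take $\sigma=\delta_y-\delta_{y'}$ and let $y'\to\infty$. This gives $|G(-y)-F_U*\mu(-y)|\le2\|u\|_\infty$ for every $y$. Hence $K(d)\le\Omega$, and the theorem follows because $2e<6$.

For the corollary, (7) is equivalent to $G=F_U*\mu$, which implies $K(\epsilon)\le\epsilon\|\mu\|$. Conversely, if $R_n^*=O(n^{-1/2})$, the theorem provides measures $\mu_n$ of bounded norm with $\|G-F_U*\mu_n\|_\infty\to0$. Let $\mu$ be a weak-star limit of a subsequence. Since $F_U(x-\cdot)-F_U(x'-\cdot)$ belongs to $C_0(\mathbb R)$, we have $G(x)-G(x')=F_U*\mu(x)-F_U*\mu(x')$. Let $x'\to-\infty$. ∎

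### A·6. *Proof of Theorem* 4

For (i), apply (7) for $\nu$ at the point $\nu's$, and then for $\nu'$ at the point $s$. The product of the two resulting factors is the Fourier transform of a finite signed measure.

For (ii), if $S=\{2,3,\ldots\}$ take $U$ normal. Otherwise let $\nu_1,\nu_2,\ldots$ list each integer $\nu\ge2$ outside $S$ infinitely often, and put $S_1=S\cup\{1\}$.

*Step* 1*: characteristic functions with a gap.* For $\nu=\nu_j$ and $h=1/\{3(\nu+1)\}$, let $\eta_j(s)$ be the average of $\kappa\{s/(1-h)\}$ and the functions
$$\kappa\Big(\frac sh\Big)+\frac12\kappa\Big(\frac{s-\nu/m}h\Big)+\frac12\kappa\Big(\frac{s+\nu/m}h\Big)\qquad(m=1,\ldots,\nu-1).$$
The latter are the characteristic functions of the densities $h\,g(hx)\{1+\cos(\nu x/m)\}$. Thus $\eta_j\ge0$ is the characteristic function of a symmetric variable $Y_j$ with finite moments of all orders. For integers $m\ne\nu$ we have $|\nu/m-1|\ge3h$. It follows that $\eta_j$ vanishes on $[1-h,1+h]$, and that $\eta_j(\nu/m)>0$ for every $m\in S_1$.

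*Step* 2*: the error distribution.* Choose successively $\omega_j\ge3(\nu_j+1)$ such that

$$\omega_j\ge2^j\,\|Y_j\|_{2j}\,\max\Big\{1,\ \max_{i<j}\nu_i(\omega_i+1)\Big\}. \tag{17}$$

For numbers $\epsilon_j\in(0,1)$ to be chosen, put $\zeta_j(s)=\epsilon_j+(1-\epsilon_j)\eta_j(s/\omega_j)$. Let $Z$ be standard normal, let $X_{jm}$ have characteristic function $\zeta_j$, all independent, and define
$$U=Z+\sum_{j\ge1}\sum_{m\in S_1}\frac{X_{jm}}m,\qquad \phi_U(s)=e^{-s^2/2}\prod_{j\ge1}\prod_{m\in S_1}\zeta_j(s/m).$$
By the Marcinkiewicz–Zygmund inequality, for $p\ge2$ the $j$th inner sum has $L^p$ norm at most $C_p\|Y_j\|_p/\omega_j$. By (17) this is at most $C_p2^{-j}$ once $2j\ge p$. Hence the series converges and (A1) holds. The normal factor gives (A2) for every $b$. The factors $\zeta_j(s/m)$ are positive and their differences from 1 are summable, so $\phi_U>0$.

If $\nu\in S$, then $\nu S_1\subseteq S_1$, and
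$$\phi_U(\nu s)=\phi_U(s)\,e^{-(\nu^2-1)s^2/2}\prod_{j\ge1}\ \prod_{m\in S_1\setminus\nu S_1}\zeta_j(\nu s/m).$$
Thus (7) holds with a probability measure, and Theorem 3 gives $R_n^*\le7\nu n^{-1/2}$.

*Step* 3*: the lower bound.* Fix $j$, write $\nu=\nu_j$ and $\omega=\omega_j$, and put
$$\psi_j(s)=e^{-s^2/2}\prod_{m\in S_1}\Big[\eta_j\{s/(m\omega)\}\prod_{i<j}\zeta_i(s/m)\Big].$$
This function is continuous and nonnegative, and does not involve $\epsilon_i$ for $i\ge j$. By Step 1, $\psi_j(\nu\omega)>0$. For $|s|\le\nu(\omega+1)$, (17) gives
$$\sum_{i>j}\sum_{m\in S_1}\{1-\zeta_i(s/m)\}\le\frac{\pi^2}{12}\sum_{i>j}4^{-i}<\frac12 .$$
Since $\zeta_j(s)\ge\eta_j(s/\omega)$, we have $\phi_U\ge\psi_j/2$ on that range.

Compare the model in which $P_+$ and $P_-$ both have density $g$ with that in which both have density
$$g_j(y)=g(y)\big[1+e^{-\omega}\cos\{\omega y-\pi/(2\nu)\}\big].$$
For $s>0$, the characteristic function of $g_j$ is $\kappa(s)+\tfrac12e^{-\omega+i\pi/(2\nu)}\kappa(s-\omega)$, and the two terms have disjoint supports. By (9), the targets differ by
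$$\frac{(e^{-\omega}/2)^\nu}{\pi}\int\kappa^\nu(s-\omega)\,\phi_U(\nu s)\frac{ds}s\ \ge\ d_j\equiv\frac{(e^{-\omega}/2)^\nu}{2\pi}\int\kappa^\nu(s-\omega)\,\psi_j(\nu s)\frac{ds}s>0 .$$

The Fourier transform of $g_j-g$ is supported within distance 1 of $\pm\omega$, where $\eta_j(s/\omega)=0$. Adding $Y_j/\omega$ therefore makes the two biomarker distributions identical. The summand $X_{j1}$ of $U$ is distributed as $Y_j/\omega$ with probability $1-\epsilon_j$, so the two distributions of a reading are within total variation distance $\epsilon_j$.

The number $d_j$ depends only on $\epsilon_1,\ldots,\epsilon_{j-1}$. We may thus choose $n_j>n_{j-1}$ with $a_{n_j}\le d_j/j$, and then put $\epsilon_j=1/(4n_j)$. The distributions of the $2n_j$ readings are within distance $1/2$, so for groups of size $\nu_j$ we have $R_{n_j}\ge d_j/4\ge ja_{n_j}/4$. Each $\nu\notin S$ occurs for infinitely many $j$, which completes the proof. ∎
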